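\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{RP-DCA: A Random-Probe DCA and the Oracle Complexity of Stable Directional Stationarity}
\author{Claude}
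\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider difference-of-convex programs $F=g-h$ on $\R^n$ in which $g$ has an $L$-Lipschitz gradient and $h$ is any convex function, typically a maximum with too many pieces to list. We determine what directional stationarity costs when nearly active pieces cannot be enumerated. The target is a point $x$ with $F(y)\ge F(x)-\tau\norm{y-x}-\frac K2\norm{y-x}^2$ for all $y$. Unlike a small directional residual, this condition survives passage to the limit. If the initial gap is $\Delta$ and $\tau$ is polynomially small, its randomized oracle complexity is
\[
T=\frac{L\Delta}{\tau^2}\Big(1+\frac LK\Big)^{n/2},
\]
up to factors $n^{O(1)}T^{O(1/n)}$. The upper bound is attained by RP-DCA, which uses one random direction and one subgradient per iteration. The lower bound holds for finite maxima of smooth convex functions. When $K$ is of order $nL$, a measure-transport argument removes all dependence on the dimension: $O(L\Delta/\tau^2)$ iterations suffice, as for ordinary criticality. This threshold is sharp, and randomization is necessary. We also find the exact exponential cost of the usual $\eps$-active-set test, and the corresponding exponent for smooth nonconvex minimization.
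\end{abstract}

\noindent\textbf{Keywords:} DC programming, directional stationarity, randomized DCA, oracle complexity, lower bounds

\medskip
\noindent\textbf{MSC2020 subject classifications.} 90C26, 90C60, 65K05, 49J52, 68W20

\section{Introduction}

\subsection{Motivation and contributions}

A difference-of-convex (DC) program asks for the minimum of
\begin{equation}\label{eq:problem}
F(x)=g(x)-h(x),\qquad x\in\R^n,
\end{equation}
with $g$ and $h$ convex. The usual method is the DCA \cite{pham}, which replaces $h$ by an affine minorant and minimizes the resulting convex function. Suppose that $g$ is smooth and that $h$ has kinks, as in
\begin{equation}\label{eq:max}
h(x)=\max_{i\in\mathcal I}\psi_i(x)
\end{equation}
with finitely many smooth convex $\psi_i$. Then DCA can approach a point from which $F$ decreases linearly in some direction. A point without such a direction is called directional-stationary. Pang, Razaviyayn and Alvarado \cite{pra} reach such points by examining every piece within $\eps$ of the maximum; see also \cite{lu}. For a sum of maxima there can be exponentially many of these pieces.

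Several recent methods reduce this work by randomization. The RA-DCA of Niu \cite{niu} forms the $\eps$-active set and screens its gradients with random directions. Its convergence theorem assumes that the numerical active sets capture every piece that is active at a limit point. Le Thi, Huynh and Pham Dinh \cite{lethi} sample pieces, Feng and Yuan \cite{feng} linearize $h$ at a randomly perturbed point, and Greenstein and Hallak \cite{gh1} add a step in a random direction. Their directional-stationarity theorems concern accumulation points. Finite-time bounds are known for methods that scan the active set \cite[Proposition~A.1]{niu} and for feasible-direction methods; see \cite{gh2} and its references. The question behind \cite{niu} is how far random directions can stand in for the active set. To our knowledge, matching upper and lower bounds for this question have not been given.

Such bounds need a criterion that cannot be met by stepping slightly off a kink. We call $x$ \emph{$(K,\tau)$-stationary} if
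\begin{equation}\label{eq:stat}
F(y)\ge F(x)-\tau\norm{y-x}-\frac K2\norm{y-x}^2\qquad\hbox{for all }y\in\R^n .
\end{equation}
For fixed $K$, limits of such points as $\tau\to0$ are directional-stationary. Smaller $K$ gives a stronger condition, and $K=\tau=0$ is global optimality. Let $L$ be the Lipschitz constant of $\nabla g$ and let $\Delta$ bound the initial gap. Write $\cN(K,\tau)$ for the number of first-order oracle calls that a randomized method needs to achieve \eqref{eq:stat}.

Our main result, Theorem \ref{thm:main}, determines this number in all parameters at once. For $n\ge96$ and $\tau$ below a polynomial threshold,
\begin{equation}\label{eq:main}
\frac{T^{1-53/n}}{Cn^2}\le\cN(K,\tau)\le Cn^3\,T^{1+2/n},
\qquad T:=\frac{L\Delta}{\tau^2}\Big(1+\frac LK\Big)^{n/2},
\end{equation}
where $C$ is an absolute constant. The base of the exponential is exact. Moreover, the exponential cost multiplies the usual count $L\Delta/\tau^2$, so it cannot be paid once and then reused.

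The second result, Theorem \ref{thm:free}, shows that for $K\ge15L$ the same algorithm needs only
\[
O\Big(\frac{L\Delta}{\tau^2}\,e^{37nL/K}\Big)
\]
iterations. For $K$ of order $nL$ this is $O(L\Delta/\tau^2)$, whatever the dimension and the number of pieces. In high dimension, that order is already necessary for finding a small gradient of a smooth function \cite{carmon}. Corollary \ref{cor:threshold} shows that a dimension-free count is possible exactly when $K=\Omega(nL)$, and never for deterministic methods.

The third result concerns the test that RA-DCA sketches, namely that all $\eps$-active gradients lie within $\tau$ of $\nabla g(x)$. By Theorem \ref{thm:test}, passing it without seeing inactive pieces costs $(1-2L\eps/\tau^2)^{-n/2}$ calls, up to polynomial factors.

Several ingredients come from earlier work. The algorithm is a close relative of the hybrid perturbed DCA in \cite{feng}; what is new is the law of the probe length and the analysis. Spherical-cap estimates govern the oracle complexity of radii of convex bodies \cite{brieden}, and hidden wells are the classical source of lower bounds in global optimization \cite{ny}. The transport step follows the idea of the Alexandrov--Bakelman--Pucci measure estimate \cite{cc}. Hidden descent paths were used for local search and smooth stationarity in \cite{aldous,vavasis,bm}. The exponential lower bounds in \cite{ks,kornowski,ding} concern other stationarity notions and Lipschitz objectives with no upper curvature bound.

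\subsection{Model classes and applications}

The algorithm needs one value and one subgradient of $h$ at a time. It therefore applies in the same form to the following unconstrained models.

\emph{Sums of maxima.} For $h=\sum_\ell\max_i\psi_{\ell i}$, as in $k$-means clustering, an oracle call is one pass over the blocks. The product of the block active sets is never formed. The fixed-factor search over this product that is assumed in \cite[Appendix~B]{niu} is not needed.

\emph{Top-$k$ and trimmed models.} For the top-$k$ support function and for trimmed least squares, an oracle call amounts to sorting the responses or residuals. Ties may be broken arbitrarily.

\emph{Infinite maxima.} Norms, largest eigenvalues and support functions are also covered, although they need not have a finite list of pieces.

\subsection{Organization}

Section \ref{sec:problem} relates \eqref{eq:stat} to active-set residuals and fixes the oracle model. Section \ref{sec:alg} states the algorithm, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} concludes. Appendix \ref{sec:smooth} treats objectives whose curvature is also bounded below.

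\section{Problem class and stationarity}\label{sec:problem}

\begin{assumption}\label{ass}
The dimension is $n\ge2$. The functions $g,h:\R^n\to\R$ are convex, $g$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.
\end{assumption}

This assumption holds throughout. The letter $C$ denotes absolute constants, and $t_+=\max\{t,0\}$. For $K>0$ we put
\[
\theta=\frac{L}{K+L},\qquad\hbox{so that}\qquad \frac1{1-\theta}=1+\frac LK .
\]
The function $H=\frac L2\norm{\cdot}^2-F$ is convex. For $\eps\ge0$, let $P_\eps(x)$ be the set of vectors $p$ such that
\begin{equation}\label{eq:P}
F(y)\le F(x)+\eps+\ip p{y-x}+\frac L2\norm{y-x}^2\qquad\hbox{for all }y,
\end{equation}
and let $R_\eps(x)=\max\{\norm p:p\in P_\eps(x)\}$. Expanding the square gives $P_\eps(x)=Lx-\partial_\eps H(x)$, where $\partial_\eps$ is the $\eps$-subdifferential. In particular $P_0(x)=\nabla g(x)-\partial h(x)$. Thus $R_0$ is the residual $R_{\rm d}$ of \cite{niu}, and it vanishes exactly at the directional-stationary points.

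In the model \eqref{eq:max}, convexity of $\psi_i$ gives $\nabla g(x)-\nabla\psi_i(x)\in P_\eps(x)$ whenever $h(x)-\psi_i(x)\le\eps$. Hence $R_\eps(x)\le\tau$ implies the \emph{active-set test}
\begin{equation}\label{eq:test}
\norm{\nabla g(x)-\nabla\psi_i(x)}\le\tau\qquad\hbox{for all $i$ with }h(x)-\psi_i(x)\le\eps .
\end{equation}
The next lemma shows that \eqref{eq:stat} controls these tests at all tolerances simultaneously. For $K=\tau=0$, part (i) is Hiriart-Urruty's global optimality condition \cite{hu}.

\begin{lemma}\label{lem:stat}
\begin{enumerate}
\item[(i)] A point $x$ is $(K,\tau)$-stationary if and only if $R_\eps(x)\le\tau+\sqrt{2(K+L)\eps}$ for all $\eps\ge0$.
\item[(ii)] If $x$ is $(K,\tau)$-stationary and $\tau>0$, then $R_0(y)\le4\tau$ whenever $\norm{y-x}\le\tau/(2K+2L)$.
\item[(iii)] If $x^k$ is $(K,\tau_k)$-stationary,  $\tau_k\to0$ and $x^k\to\bar x$, then $\bar x$ is $(K,0)$-stationary and hence directional-stationary.
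\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that \eqref{eq:stat} holds, and let $p\in P_\eps(x)$ with $\norm p>\tau$. Taking $y=x-tp/\norm p$ in \eqref{eq:stat} and \eqref{eq:P} gives
\[
\eps-t(\norm p-\tau)+\tfrac{K+L}2t^2\ge0\qquad\hbox{for all }t\ge0 .
\]
Minimizing over $t$ yields the bound.

Conversely, fix $y$, put $t=\norm{y-x}$, and take $v\in\partial H(y)$. With $\eps=H(x)-H(y)-\ip v{x-y}\ge0$, the vector $p=Lx-v$ lies in $P_\eps(x)$, and \eqref{eq:P} is an equality at $y$. Therefore
\[
F(y)-F(x)\ge\eps-\tau t-t\sqrt{2(K+L)\eps}+\tfrac L2t^2\ge-\tau t-\tfrac K2t^2 .
\]

(ii) Let $t=\tau/(2K+2L)$, $\norm{y-x}\le t$ and $0\ne p\in P_0(y)$. Since $R_0(x)\le\tau$, we have $F(y)\le F(x)+\tau t+\frac L2t^2$. The point $y'=y-tp/\norm p$ then satisfies
\[
-2\tau t-2Kt^2\le F(y')-F(x)\le\tau t-t\norm p+Lt^2 .
\]
Thus $\norm p\le3\tau+(2K+L)t\le4\tau$.

(iii) Pass to the limit in \eqref{eq:stat} and apply (i) with $\eps=0$.
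\end{proof}

By part (i), $x$ fails to be $(K,\tau)$-stationary exactly when it has a \emph{violating pair} $(\eps,p)$:
\begin{equation}\label{eq:viol}
p\in P_\eps(x),\qquad\norm p>\tau,\qquad 0\le\eps<\frac{\theta}{2L}(\norm p-\tau)^2 .
\end{equation}

\begin{example}[A small residual near a nonstationary point]
Let $F(x)=\frac12x^2-\max\{0,-x\}$ on the real line. For $x>0$ we have $R_0(x)=x$, which tends to zero with $x$, although $F'(0;-1)=-1$. Condition \eqref{eq:stat} detects the nearby kink. Indeed $1+x\in P_x(x)$, so for fixed $K$ and small $\tau$ no positive $x$ is $(K,\tau)$-stationary.
\end{example}

An \emph{oracle call} at $z$ returns $g(z)$, $\nabla g(z)$, $h(z)$ and an arbitrary element of $\partial h(z)$. We define $\cN(K,\tau)$ as the least $N$ such that some randomized method with at most $N$ calls outputs a $(K,\tau)$-stationary point with probability at least $2/3$ on every problem satisfying Assumption \ref{ass}. The method knows $n,L,\Delta,K$ and $\tau$.

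Dividing $F,K,\tau,\eps$ and $\Delta$ by $L$ leaves $\theta$, $L\Delta/\tau^2$ and $L\eps/\tau^2$ unchanged. All remaining proofs therefore take $L=1$.

\section{The RP-DCA algorithm}\label{sec:alg}

The random-probe DCA linearizes $h$ at a random point and keeps the resulting DCA point if it lowers the objective. Its only parameters are a length $r$ and a horizon $N$. It does not use $K$.

\begin{algorithm}[ht]
\caption{RP-DCA}\label{alg}
\begin{algorithmic}[1]
\Require $r>0$; $N\ge1$; $x^0=0$
\For{$k=0,\ldots,N-1$}
\State Draw $\xi$ uniformly from the unit sphere
\State With probability $\frac12$ set $\sigma=0$; otherwise draw $\sigma>0$ with density $2r^2/(r+\sigma)^3$
\State Set $y^k=x^k+\sigma\xi$ and obtain $v^k\in\partial h(y^k)$
\State Compute $\hat x^k$ by minimizing $g-\ip{v^k}{\cdot}$, possibly inexactly
\State Let $x^{k+1}$ be whichever of $x^k$ and $\hat x^k$ has the smaller value of $F$
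\EndFor
\State Draw $\bar x$ uniformly from $x^0,\ldots,x^{N-1}$
\State Draw $\zeta$ with uniform direction and independent length uniform in $[r,2r]$
\State \Return $\bar x$ and $\bar z=\bar x+\zeta$
\end{algorithmic}
\end{algorithm}

All draws are independent. In line 5 we require only that the subproblem value at $\hat x^k$ be no larger than at the gradient step $y^k-(\nabla g(y^k)-v^k)/L$. If the gradient step itself is used, the run makes $2N+1$ oracle calls.

The tail of $\sigma$ is chosen so that a violation at scale $s$ is probed with probability of order $s^{-2}$ and yields a decrease of order $s^2$. The expected decrease then does not depend on the unknown scale. The output $\bar x$ attains the sharp exponent, and the perturbed output $\bar z$ attains the dimension-free bound.

\section{Convergence analysis}\label{sec:upper}

\subsection{Descent and spherical caps}

With $\sigma$ and $\xi$ as in Algorithm \ref{alg}, define
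\[
\Psi(y)=F(y)-\frac1{2L}\dist(0,P_0(y))^2,\qquad
G(x)=\E\big[F(x)-\Psi(x+\sigma\xi)\big]_+ .
\]
On $(0,\infty)$ the law of $\sigma$ has density $r^2/(r+\sigma)^3$.

\begin{lemma}[Descent]\label{lem:descent}
RP-DCA satisfies $\E\,G(\bar x)\le\Delta/N$.
\end{lemma}

\begin{proof}
Convexity of $h$ and the requirement on line 5 give
\[
F(\hat x^k)\le g(\hat x^k)-h(y^k)-\ip{v^k}{\hat x^k-y^k}
\le F(y^k)-\tfrac12\norm{\nabla g(y^k)-v^k}^2\le\Psi(y^k).
\]
Hence $\E[F(x^k)-F(x^{k+1})]\ge\E\,G(x^k)$. Sum over $k$.
\end{proof}

The following estimates are standard; compare \cite{brieden}.

\begin{lemma}[Spherical caps]\label{lem:caps}
Let $\xi$ be uniform on the unit sphere of $\R^n$.
\begin{enumerate}
\item[(i)] For $0\le\kappa<1$, $\P(\xi_1\ge\kappa)\ge(1-\kappa^2)^{(n-1)/2}/(3\sqrt n)$.
\item[(ii)] For $0\le\kappa\le\frac12$, $\P(\xi_1\ge\kappa)\ge C^{-1}e^{-3n\kappa^2}$.
\item[(iii)] For $z\in\R^n$ and $D,\omega>0$, $\P(\norm{z-s\xi}\le\omega\hbox{ for some }s\ge D)\le(\omega/D)^{n-1}$.
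\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=\sqrt{1-\kappa^2}$. The cap $\{\xi_1\ge\kappa\}$ has area
\[
t^{n-1}\int_{u\in\R^{n-1},\ \norm u\le1}(1-t^2\norm u^2)^{-1/2}\,du .
\]
The integrand is at least $1$, and the volumes $V_n$ of the unit balls satisfy $V_{n-1}/(nV_n)\ge(2\pi n)^{-1/2}$. This gives (i).

The same formula shows that the cap has at most $t^{n-1}$ times the area of a hemisphere. The event in (iii) puts $\xi$ within distance $\omega/D$ of a fixed line through $0$ and $z$. If $\omega<D$, this confines $\xi$ to two caps with $t=\omega/D$. Otherwise (iii) is trivial.

For (ii), write $\xi=\gamma/\norm\gamma$ with $\gamma$ standard Gaussian. The independent events $\gamma_1\ge\kappa\sqrt{3n}$ and $\sum_{i\ge2}\gamma_i^2\le2n$ together imply $\xi_1\ge\kappa$. Their probabilities are at least $C^{-1}e^{-3n\kappa^2}$ and $\frac12$.
\end{proof}

\subsection{The sharp exponent}

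\begin{lemma}[One probe]\label{lem:probe}
Let $0<\theta<1$, $\norm p\ge\tau>0$ and $r=\tau/\sqrt n$. Then
\[
\E\Big[-\frac\theta2\norm p^2-\sigma\ip p\xi-\frac{\sigma^2}2\Big]_+
\ge\frac{\tau^2}{212\,n^3}(1-\theta)^{n/2+1}.
\]
\end{lemma}

\begin{proof}
Put $s=\norm p$, $\beta=(1-\theta)/n$ and $\kappa=\sqrt{\theta+\beta}$. Then $n^{-1/2}\le\kappa<1$, so $r\le\kappa s$. Consider the independent events
\[
\ip p\xi\le-\kappa s,\qquad(\kappa-\tfrac12\sqrt\beta)s\le\sigma\le\kappa s .
\]
When both occur, the bracket is at least $\frac\beta2s^2-\frac12(\sigma-\kappa s)^2\ge\frac38\beta s^2$. Since $1-\kappa^2=(1-\theta)(1-1/n)$, Lemma \ref{lem:caps}(i) gives the first event probability at least $(1-\theta)^{(n-1)/2}/(3\sqrt{en})$. The second has probability at least $\frac12\sqrt\beta\,s\cdot r^2/(2s)^3$. Multiply the three bounds and use $128\sqrt e<212$.
\end{proof}

\begin{theorem}[Upper bound for every $K$]\label{thm:upper}
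Run RP-DCA with $r=\tau/(L\sqrt n)$. For every $K>0$,
\[
\P\big(\bar x\hbox{ is not $(K,\tau)$-stationary}\big)
\le\frac{212\,n^3}{N}\,\frac{L\Delta}{\tau^2}\Big(1+\frac LK\Big)^{n/2+1}.
\]
The same bound holds for $\P(R_\eps(\bar x)>\tau)$ with $\eps=\theta\tau^2/(2L)$.
\end{theorem}

\begin{proof}
In either event there is a vector $p\in P_{\eps'}(\bar x)$ with $\norm p>\tau$ and $\eps'\le\frac\theta2\norm p^2$. By \eqref{eq:P}, the inequality $\Psi\le F$ and Lemma \ref{lem:probe},
\[
G(\bar x)\ge\frac{\tau^2}{212\,n^3}(1-\theta)^{n/2+1}.
\]
Lemma \ref{lem:descent} and Markov's inequality finish the proof.
\end{proof}

\subsection{The dimension-free regime}

A random direction sees only a fraction $n^{-1/2}$ of a violating vector, so the preceding argument loses powers of $n$. To avoid this loss we treat all nonstationary points near $x$ together. We move them, by a map that does not decrease volume, to points from which a DCA step makes substantial progress.

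\begin{lemma}[Transport of nonstationary points]\label{lem:transport}
Let $K\ge15L$ and $r=\tau/(18L)$. For every $x$,
\[
\P\big(x+\zeta\hbox{ is not $(K,\tau)$-stationary}\big)\le Ce^{37n\theta}\,\frac{L\,G(x)}{\tau^2}.
\]
\end{lemma}

\begin{proof}
Translate so that $x=0$ and $F(0)=0$, and let $H=\frac12\norm\cdot^2-F$ in the new coordinates. Note that $\theta\le\frac1{16}$. If $\dist(0,P_0(0))\ge r$, the event $\sigma=0$ gives $G(0)\ge r^2/4$, and the claim follows. We may therefore assume, by \eqref{eq:P}, that
\begin{equation}\label{eq:base}
H(y)\ge-r\norm y\qquad\hbox{for all }y .
\end{equation}
Let $U=\{y:\Psi(y)\le-r^2\}$, so that $G(0)\ge r^2\,\P(\sigma\xi\in U)$. Let $Z$ be the set of points $z$ with $r\le\norm z\le2r$ that are not $(K,\tau)$-stationary. We may assume that $Z$ is nonempty.

We first select a violation at each point of $Z$ in a monotone way. With $H^*$ the convex conjugate of $H$, define
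\[
V(z)=\max_{\norm v\ge16r}\Big\{\ip vz-H^*(v)+\frac\theta2\norm v^2\Big\}.
\]
If $(\eps,p)$ is a violating pair at $z\in Z$, then $v=z-p$ lies in $\partial_\eps H(z)$ and satisfies $\norm v\ge\norm p-2r>16r$. Also $\eps\le\frac\theta2\norm v^2$ by \eqref{eq:viol}. Hence $V\ge H$ on $Z$. Since $H^*(v)\ge\frac12\norm v^2+\inf F$, the maximum is always attained and $V$ is a finite convex function. Remove from $Z$ the null set on which $V$ is not differentiable. For $z\in Z$ the maximizer is then $v=\nabla V(z)$. Writing $\mu=\theta\norm v^2$, we obtain
\begin{equation}\label{eq:minor}
\norm v\ge16r,\qquad H(y)\ge H(z)+\ip v{y-z}-\frac\mu2\quad\hbox{for all }y .
\end{equation}
Together with \eqref{eq:base}, this gives
\begin{equation}\label{eq:model}
F(y)\le2r^2+\frac\mu2-\ip v{y-z}+\frac12\norm y^2 .
\end{equation}
We split $Z$ into three sets.

\emph{Outward violations.} Let $Z_1$ consist of the points with $\ip vz\ge\frac\mu2+11r^2$. For these, \eqref{eq:model} gives $F(2z)\le-r^2$, so $2z\in U$. On $[2r,4r]$ the length of $2\zeta$ has density $1/(2r)$, and $\sigma$ has density at least $1/(125r)$. Thus
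\begin{equation}\label{eq:Z1}
\P(\zeta\in Z_1)\le63\,\P(\sigma\xi\in U).
\end{equation}

\emph{Large violations.} Let $Z_2$ consist of the points of $Z\setminus Z_1$ with $\mu\ge26r^2$. If there is one such point, \eqref{eq:model} gives
\[
F(y)\le\tfrac32\mu-\ip vy+\tfrac12\norm y^2\qquad\hbox{for all }y .
\]
Hence $F(\sigma\xi)\le-\frac38\mu$ whenever $\ip v\xi\ge2\sqrt\theta\norm v=2\sqrt\mu$ and $\frac32\sqrt\mu\le\sigma\le2\sqrt\mu$. The first event has probability at least $C^{-1}e^{-12n\theta}$ by Lemma \ref{lem:caps}(ii). The second has probability at least $r^2/(54\mu)$. So $G(0)\ge C^{-1}r^2e^{-12n\theta}$, which proves the lemma. We may therefore assume that $Z_2$ is empty.

\emph{Remaining violations.} On $Z_3=Z\setminus Z_1$ we now have $\mu<26r^2$ and $\ip vz<24r^2$. Put $y=\Phi(z):=z+\theta\nabla V(z)$. Then $\norm y^2\le\norm z^2+74\theta r^2$, and so
\begin{equation}\label{eq:radius}
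\norm y^2\le(1+74\theta)\norm z^2,\qquad\norm y\le3r .
\end{equation}
For every $w\in\partial H(y)$, convexity and \eqref{eq:minor} give
\[
\theta\ip wv\ge H(y)-H(z)\ge\tfrac\theta2\norm v^2 .
\]
Thus $\norm w\ge8r$, and $\dist(0,P_0(y))\ge5r$. By \eqref{eq:base}, $F(y)\le\frac{15}2r^2$. Hence $\Psi(y)\le-5r^2$ and $y\in U$.

The proximal map of $\theta V$ is a nonexpansive left inverse of $\Phi$. Therefore $\vol\Phi^{-1}(E)\le\vol E$ for Borel sets $E$, and $\int f\circ\Phi\le\int f$ for Borel functions $f\ge0$. Let $a_n$ be the area of the unit sphere. By \eqref{eq:radius},
\[
\P(\zeta\in Z_3)=\int_{Z_3}\frac{dz}{a_nr\norm z^{n-1}}
\le e^{37n\theta}\int_{Z_3}\frac{dz}{a_nr\norm{\Phi(z)}^{n-1}}
\le e^{37n\theta}\int_{y\in U,\ \norm y\le3r}\frac{dy}{a_nr\norm y^{n-1}} .
\]
The density of $\sigma$ is at least $1/(64r)$ on $(0,3r]$, so the last integral is at most $64\,\P(\sigma\xi\in U)$. Adding \eqref{eq:Z1} gives $\P(\zeta\in Z)\le127e^{37n\theta}G(0)/r^2$.
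\end{proof}

\begin{theorem}[Dimension-free bound]\label{thm:free}
Run RP-DCA with $r=\tau/(18L)$. For every $K\ge15L$,
\[
\P\big(\bar z\hbox{ is not $(K,\tau)$-stationary}\big)\le\frac CN\,\frac{L\Delta}{\tau^2}\exp\Big(\frac{37nL}{K+L}\Big).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:transport} conditionally on $\bar x$, and then Lemma \ref{lem:descent}.
\end{proof}

\begin{remark}[Almost-sure directional stationarity]
Make successive runs with $\tau_j=2^{-j}$ and $N_j=\lceil j^2L\Delta/\tau_j^2\rceil$. For $K=15nL$ the failure probabilities are summable. By the Borel--Cantelli lemma and Lemma \ref{lem:stat}(iii), almost surely every accumulation point of the outputs is $(15nL,0)$-stationary. No active-set consistency assumption is used.
\end{remark}

\section{Lower bounds}\label{sec:lower}

All hard instances in this section have $g=\frac L2\norm\cdot^2$, so DCA subproblems reveal nothing, and $h$ has the form \eqref{eq:max}. We allow a stronger oracle, which returns the complete formula of every piece that is exactly active at the query point. For a random instance, averaging over the coins of a randomized method reduces the analysis to deterministic methods.

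\subsection{The numerical active-set test}

Define $\cN_{\rm act}(\eps,\tau)$ like $\cN(K,\tau)$, but for the model \eqref{eq:max} and with \eqref{eq:test} as the target.

\begin{theorem}[Cost of the active-set test]\label{thm:test}
Let $\vartheta=2L\eps/\tau^2\in(0,1)$ and $L\Delta/\tau^2\ge2$. Then
\[
\frac1{41}(1-\vartheta)^{1-n/2}-1\le\cN_{\rm act}(\eps,\tau)\le Cn^3\,\frac{L\Delta}{\tau^2}(1-\vartheta)^{-1-n/2}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper} with $\theta=\vartheta$. For the lower bound, put
\[
\beta=\frac{1-\vartheta}n,\qquad b=1-\beta,\qquad s=\frac\tau b,\qquad\rho^2=s^2(1-\vartheta+2\beta).
\]
Normalize volume so that a ball of radius $s$ has volume one. Let $W$ be a Poisson process of intensity $8/(1-\vartheta)$ in the ball of radius $\tau/\beta+2s$ about the origin. Let $h$ be the maximum of $\psi_0(z)=\frac b2\norm z^2$ and the affine functions
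\[
\psi_w(z)=\psi_0(z)+\frac b2\big(\rho^2-\norm{z-w}^2\big),\qquad w\in W .
\]
Then $F(0)\le0$ and $F\ge-\frac b2\rho^2\ge-2\tau^2$, so Assumption \ref{ass} holds.

Run a deterministic method with $N$ calls on $h=\psi_0$, and let $x$ be its output. A ball of radius $\rho$ has volume at most $e(1-\vartheta)^{n/2}$. Hence, except with probability $8e(N+1)(1-\vartheta)^{n/2-1}$, no point of $W$ lies within $\rho$ of a query point or of $x$. In that case the run on the true instance is the same, and $h(x)=\psi_0(x)$.

If $\beta\norm x>\tau$, the piece $\psi_0$ then violates \eqref{eq:test}. Otherwise consider the half shell
\[
\{w:\ s^2<\norm{x-w}^2\le(1+\beta)s^2,\ \ip x{x-w}\ge0\}.
\]
It lies in the domain of $W$ and has volume at least $n\beta/4=(1-\vartheta)/4$. So it contains a point $w\in W$ except with probability $e^{-2}$. For this point,
\[
h(x)-\psi_w(x)\le\frac{\tau^2}2\,\frac{\vartheta-\beta}{1-\beta}\le\eps,\qquad
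\norm{\nabla g(x)-\nabla\psi_w(x)}=\norm{\beta x+b(x-w)}>\tau,
\]
and \eqref{eq:test} fails again. The success probability is therefore at most $e^{-2}+8e(N+1)(1-\vartheta)^{n/2-1}$. Requiring this to be at least $2/3$ gives the bound.
\end{proof}

\begin{corollary}[The dimension-free threshold]\label{cor:threshold}
Fix $L,\Delta,\tau$ with $L\Delta/\tau^2\ge8$, and let $K>0$ depend on $n$.
\begin{enumerate}
\item[(i)] $\cN(K,\tau)$ stays bounded as $n\to\infty$ if and only if $K=\Omega(nL)$.
\item[(ii)] For every $K$, a deterministic method needs at least $n$ calls.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Sufficiency follows from Theorem \ref{thm:free}. By Lemma \ref{lem:stat}(i), a $(K,\tau)$-stationary point passes \eqref{eq:test} with $\eps=\theta\tau^2/2$ and threshold $2\tau$. Theorem \ref{thm:test} gives $\cN(K,\tau)+1\ge\frac1{41}(1-\theta/4)^{1-n/2}$. This is bounded only if $n\theta$ is bounded.

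(ii) Suppose that on $h=g$ the method queries $z_1,\ldots,z_N$ with $N<n$ and outputs $x$. Choose a unit vector $u$ orthogonal to all $z_i-x$, and let $0<\eps<\theta\tau^2/2$. Adding one affine piece to $h$ produces
\[
F(z)=\min\big\{0,\ \eps-2\tau\ip u{z-x}+\tfrac12\norm{z-x}^2\big\}\ge-2\tau^2 .
\]
The new piece is inactive at every $z_i$, so the output is still $x$. But $(\eps,-2\tau u)$ is a violating pair at $x$.
\end{proof}

\subsection{A hierarchy of locks}

Theorem \ref{thm:test} forces one expensive search. To prove \eqref{eq:main} we must force many in succession. A simple chain of wells does not suffice, because a distant query would reveal the deepest wells directly. We therefore hide the chain at every scale under a nearly flat funnel.

Take $L=1$, fix an integer $A\ge8$, and put
\[
D=\frac{18nA^3\tau}{1-\theta},\qquad d=\frac{1-\theta}2D^2+3\tau D,\qquad
\rho_j=A^{j+2}D,\qquad\omega_j=A^jD\sqrt{(1-\theta)(1+1/n)} .
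\]
Note that $\omega_j\le2\rho_j/A^2$.

An \emph{element} is a pair $(c,\phi)\in\R^n\times\R$, with center $c$ and level $\phi$. It stands for the quadratic $\phi+\frac12\norm{\cdot-c}^2$. We group elements into two kinds of \emph{components}. A \emph{slide} is a line segment in $\R^n\times\R$. The \emph{funnel} of order $j$ with apex $(a,\ell)$ is
\[
\{(c,\ \ell+2\tau\norm{c-a}):\ \norm{c-a}\le4\rho_j\}.
\]

A \emph{block} of order $j$ with entry $(a,\ell)$ is a random list of components. It begins with the funnel of order $j$ with apex $(a,\ell)$ and continues as follows. Each vector $u$ below is a new independent uniform unit vector.
\begin{itemize}
\item If $j=0$, the block is called a \emph{lock}. Draw $u$ and append the \emph{hidden slide} from $(a+Du,\ell-d)$ to $(a+\rho_0u,\ell-d-2\tau\rho_0)$.
\item If $j\ge1$, start with the entry as the current element. A \emph{move} draws $u$ and appends a slide from the current element to the element with center $a+\rho_ju$ and level $6\tau\rho_j$ lower. Repeat the following $A^2$ times: make a move, append a block of order $j-1$ whose entry is the end of that move, and take its exit as the current element. Finish with one more move.
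\end{itemize}
The \emph{exit} of a block is the end of its last slide. The center of the exit is $a+\rho_ju$, where $u$ is the last vector drawn in the block.

By induction, all centers in a block of order $j$ lie within $4\rho_j$ of $a$, and those of components other than its own funnel lie within $2\rho_j$ of $a$. A move displaces the center by at most $2\rho_j+\rho_{j-1}\le3\rho_j$. So along every slide the level falls by at least $2\tau$ per unit displacement of the center.

Let $\Delta_j$ be the fall in level from entry to exit. No element of the block is lower than its exit, and
\[
\Delta_0\le\tfrac{1-\theta}2D^2+3\tau\rho_0,\qquad\Delta_j=A^2\Delta_{j-1}+6\tau(A^2+1)\rho_j .
\]
Since $(A^2+1)/(A-1)\le A+2$, solving the recursion gives
\[
A^{-2j}(\Delta_j+8\tau\rho_j)\le\tfrac{1-\theta}2D^2+(6A+23)\tau\rho_0 .
\]
The last term is at most $9A\tau\rho_0=(1-\theta)D^2/(2n)$. Thus
\begin{equation}\label{eq:depth}
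\Delta_j+8\tau\rho_j\le\tfrac12\omega_j^2 .
\end{equation}

The hard instance is a block $S$ of order $m\ge1$ with entry $(0,0)$. It contains $J=A^{2m}$ locks. For each component $\Gamma$ of $S$, put
\[
f_\Gamma(z)=\min_{(c,\phi)\in\Gamma}\Big\{\phi+\frac12\norm{z-c}^2\Big\},\qquad
\psi_\Gamma=\frac12\norm\cdot^2-f_\Gamma,
\]
and let $F=\min_\Gamma f_\Gamma$. Each $\psi_\Gamma$ is the conjugate of a closed $1$-strongly convex function, so it is convex with a $1$-Lipschitz gradient. Hence $F=\frac12\norm\cdot^2-\max_\Gamma\psi_\Gamma$ has the form \eqref{eq:problem}--\eqref{eq:max}, with $O(J)$ pieces. By \eqref{eq:depth},
\begin{equation}\label{eq:gap}
F(0)-\inf F\le\Delta_m\le JD^2 .
\end{equation}

\begin{lemma}[Location of the stationary points]\label{lem:exit}
If $x$ is $(K,\tau)$-stationary, then the minimum defining $F(x)$ is attained at the exit of $S$.
\end{lemma}

\begin{proof}
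Let $(c,\phi)$ attain the minimum. Then $x-c\in P_0(x)$, so $\norm{x-c}\le\tau$. Suppose that $(c,\phi)$ lies on a funnel away from the apex, or on a slide before its end. Moving it downhill, with a small displacement $t$ of the center, changes $\phi+\frac12\norm{x-c}^2$ by at most $-2\tau t+\tau t+\frac12t^2<0$. This is impossible.

The apex of a funnel of positive order is the start of a slide. The end of a slide is an apex, the start of another slide, or the exit of $S$. It remains to exclude the apex $(a,\ell)$ of a lock.

In that case $F(x)\ge\ell$. Let $p=x-(a+Du)$ and $s=\norm p$, so that $\tau<s\le D+\tau$. The first element of the hidden slide shows that $p\in P_\eps(x)$, where
\[
0\le\eps=\ell-d+\tfrac12s^2-F(x)\le\tfrac12s^2-d .
\]
Moreover
\[
\tfrac12s^2-\tfrac\theta2(s-\tau)^2\le\tfrac{1-\theta}2s^2+s\tau\le\tfrac{1-\theta}2D^2+2\tau D+\tfrac32\tau^2<d .
\]
So $(\eps,p)$ is a violating pair, a contradiction.
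\end{proof}

\begin{lemma}[Masking]\label{lem:mask}
Let $\Gamma$ be the first funnel of a block of order $j$, and let $(c,\phi)$ belong to any other component of that block. If $\phi+\frac12\norm{z-c}^2\le f_\Gamma(z)$, then $\norm{z-c}\le\omega_j$.
\end{lemma}

\begin{proof}
Let $(a,\ell)$ be the entry and put $t=(\norm{z-a}-4\rho_j)_+$. We have $f_\Gamma(z)\le\ell+8\tau\rho_j+\frac12t^2$ and $\phi\ge\ell-\Delta_j$. By \eqref{eq:depth}, $\norm{z-c}^2\le\omega_j^2+t^2$. If $t>0$, then $\norm{z-c}\ge t+2\rho_j$, which contradicts $\omega_j<2\rho_j$. Hence $t=0$.
\end{proof}

Number the locks $1,\ldots,J$ in list order. Let $S_k$ be the list of components that precede the hidden slide of lock $k$, and let $F_k=\min_{\Gamma\in S_k}f_\Gamma$. We say that $z$ \emph{exposes} a component $\Gamma$ \emph{at stage $k$} if $f_\Gamma(z)\le F_k(z)$. A component that $z$ does not expose is inactive at $z$.

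\begin{lemma}[Exposure probabilities]\label{lem:expose}
Condition on the vectors drawn in building $S_k$, and fix $z\in\R^n$. At stage $k$, the probability that $z$ exposes the hidden slide of lock $k$ is at most
\[
\pi_1=2(1-\theta)^{(n-1)/2},
\]
and the probability that it exposes any component after that slide is at most
\[
\pi_2=2mA^4(8/A)^{n-1}.
\]
\end{lemma}

\begin{proof}
Let $\cB_j$ be the block of order $j$ that contains lock $k$. Its first funnel belongs to $S_k$. By Lemma \ref{lem:mask}, any other exposed component of $\cB_j$ has a center within $\omega_j$ of $z$. For $j=0$, Lemma \ref{lem:caps}(iii) gives the bound $(\omega_0/D)^{n-1}\le\pi_1$.

For each later component there is a $j\in\{1,\ldots,m\}$ such that the component either lies in a sub-block of $\cB_j$ that follows $\cB_{j-1}$, or is a move of $\cB_j$ that follows $\cB_{j-1}$. Let $a$ be the entry center of $\cB_j$.

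A later sub-block has entry center $a+\rho_ju$, with $u$ not yet drawn. If one of its components is exposed, this center lies within $\omega_j+4\rho_{j-1}\le5\rho_j/A$ of $z$. This has probability at most $(5/A)^{n-1}$.

A later move joins the exit center $e=a'+\rho_{j-1}u'$ of a sub-block to $w=a+\rho_ju''$. Neither $u'$ nor $u''$ has been drawn. Consider the $A^2+1$ points $(1-t)e+tw$ with $t=0,A^{-2},2A^{-2},\ldots,1$. Exposure puts one of them within
\[
\omega_j+\tfrac32\rho_j/A^2\le4\rho_{j-1}/A
\]
of $z$. Condition on all draws except $u'$ if $t\le\frac12$, and on all draws except $u''$ if $t>\frac12$. The point is then uniform on a sphere of radius at least $\rho_{j-1}/2$. By Lemma \ref{lem:caps}(iii), the move is exposed with probability at most $(A^2+1)(8/A)^{n-1}$.

For each $j$ there are at most $A^2$ sub-blocks and $A^2+1$ moves. Since $A^2+(A^2+1)^2\le2A^4$, the total is at most $\pi_2$.
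\end{proof}

\subsection{The complexity theorem}

\begin{theorem}[Oracle complexity]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge96$, $K>0$ and $L\Delta/\tau^2\ge Cn^4(1+L/K)^{52}$, and put $T=(L\Delta/\tau^2)(1+L/K)^{n/2}$. Then
\[
\frac{T^{1-53/n}}{Cn^2}\le\cN(K,\tau)\le Cn^3\,T^{1+2/n}.
\]
\end{theorem}

\begin{proof}
Since $1+L/K\le T^{2/n}$, the upper bound follows from Theorem \ref{thm:upper}.

For the lower bound take $A=\lceil128\,T^{6/n}\rceil$, and let $m$ be the largest integer with $A^{2m}D^2\le\Delta$. Because $n\ge96$,
\[
\frac{A^2D^2}{\tau^2}=\frac{324\,n^2A^8}{(1-\theta)^2}
\le324\cdot129^8\,n^2\Big(\frac\Delta{\tau^2}\Big)^{1/2}(1-\theta)^{-26}.
\]
The hypothesis on $\Delta/\tau^2$ therefore gives $m\ge1$. By \eqref{eq:gap}, the instance satisfies Assumption \ref{ass}.

Fix a deterministic method that makes $N\le J/(16\pi_1)$ calls. Treat its output as call $N+1$, and extend the method arbitrarily to longer or inconsistent transcripts. We define an auxiliary run in stages $k=1,\ldots,J$. At the start of stage $k$, let $z_{k,1},z_{k,2},\ldots$ be the further queries that the method would make if all were answered from $S_k$. Let $N_k$ be the first index $i$ for which $z_{k,i}$ exposes the hidden slide of lock $k$. The queries before $z_{k,N_k}$ are answered from $S_k$. That query is answered from $S_{k+1}$, where $S_{J+1}=S$, and the next stage begins. If there is no such index, we set $N_k=\cdots=N_J=\infty$ and no later stage begins.

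By induction, whether stage $k$ begins, and the whole sequence $(z_{k,i})_{i\ge1}$, depend only on the vectors drawn in building $S_k$. Lemma \ref{lem:expose} thus applies to each $z_{k,i}$, with two consequences.

First, $\P(N_k\le1/(8\pi_1))\le\frac18$ for every $k$. By Markov's inequality, with probability at least $\frac34$ more than half of the $N_k$ exceed $1/(8\pi_1)$. In that case $\sum_kN_k>N$.

Second, except with probability $J(N+1)\pi_2$, no $z_{k,i}$ with $i\le N+1$ exposes at stage $k$ a component after the hidden slide of lock $k$. We have $m\le J\le T$ and $N+1\le2T$. Since $n-5\ge n/2\ge5$,
\[
J(N+1)\pi_2\le4\cdot8^4\,T^3(8/A)^{n-5}\le4\cdot8^4\cdot16^{-5}=\tfrac1{64}.
\]

Suppose that both favorable events occur. Then the first $N$ auxiliary answers list exactly the pieces of $S$ that are active at the query points, so the auxiliary run is the true run. Its output is some $z_{k,i}$ with $k\le J$ and $i\le N+1$. This point does not expose the last slide of $S$, so by Lemma \ref{lem:exit} it is not $(K,\tau)$-stationary. The success probability is at most $\frac14+\frac1{64}<\frac23$.

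Consequently $\cN(K,\tau)>J/(16\pi_1)$. Finally, $J>\Delta/(A^2D^2)$ gives
\[
\frac J{16\pi_1}\ge\frac{T(1-\theta)^{5/2}}{32\cdot324\,n^2A^8}\ge\frac{T^{1-53/n}}{Cn^2},
\]
where we used $1-\theta\ge T^{-2/n}$ and $A\le129\,T^{6/n}$.
\end{proof}

\begin{remark}
If $L/K$ is bounded and $L\Delta/\tau^2\le2^n$, then $T^{1/n}$ is bounded, and the two bounds in Theorem \ref{thm:main} differ by a factor $O(n^5)$. The hard instance has only $O(L\Delta/\tau^2)$ pieces. Its difficulty lies in finding inactive pieces, not in their number.
\end{remark}

\section{Conclusions}\label{sec:concl}

One random direction per iteration can replace the active set, at no cost in the order of the iteration count, exactly when $K=\Omega(nL)$. In terms of the test \eqref{eq:test}, this corresponds to tolerances $\eps=O(\tau^2/(nL))$. For smaller $K$ the cost is multiplied by $(1+L/K)^{n/2}$, up to the factors in \eqref{eq:main}, and no method that sees only active pieces can avoid this.

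The lower bounds do not apply to methods such as RA-DCA that are given the inactive pieces. They measure what that information is worth. The upper bounds assume a smooth $g$ and no constraints, and they guarantee the output with a stated probability rather than by a certificate. We have not optimized the constants or tested the method numerically. Closing the remaining gap in \eqref{eq:main} is open.

\appendix

\section{Objectives with Bounded Negative Curvature}\label{sec:smooth}

Let $\cN_M(K,\tau)$ be the complexity on the subclass for which $F+\frac M2\norm\cdot^2$ is convex. For $M=L$ these objectives are exactly the functions with an $L$-Lipschitz gradient and initial gap at most $\Delta$. If $K\ge M$, any point with $\norm{\nabla F}\le\tau$ is $(K,\tau)$-stationary, so gradient descent suffices. For $K<M$ the exponent is again explicit.

\begin{theorem}
Fix $L>0$ and $0<K<M$. Let $n\to\infty$ with $\Delta/\tau^2\to\infty$ and $\log(\Delta/\tau^2)=o(n)$. Then
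\[
\cN_M(K,\tau)^{2/n}\longrightarrow\frac{1+L/K}{1+L/M}.
\]
\end{theorem}

\begin{proof}
Take $L=1$. For the upper bound, run RP-DCA with $r=\tau/\sqrt n$ and change line 5 as follows. Starting from the probe $y$, take $n$ gradient steps of size $1/(1+M)$ on the convex function $f=F+\frac M2\norm{\cdot-y}^2$, whose gradient is $(1+M)$-Lipschitz. The standard estimate for gradient descent gives
\[
F(\hat x)\le f(\hat x)\le f(w)+\frac{1+M}{2n}\norm{w-y}^2\qquad\hbox{for every }w .
\]
Let $(\eps,p)$ be a violating pair at the current point $x$, and put $c=x-p$. By \eqref{eq:P}, $F\le F(x)-\frac{1-\theta}2\norm p^2+\frac12\norm{\cdot-c}^2$. Choose $w=(c+My)/(1+M)$. With $\Lambda=(M+1/n)/(1+M)$ and $1-\theta'=(1-\theta)/\Lambda$, we obtain
\[
F(\hat x)-F(x)\le-\frac{1-\theta}2\norm p^2+\frac\Lambda2\norm{y-c}^2
=\Lambda\Big(\frac{\theta'}2\norm p^2+\sigma\ip p\xi+\frac{\sigma^2}2\Big).
\]
Here $0<\theta'<1$ because $K<M$. Lemma \ref{lem:probe}, summed over the iterations as in Lemma \ref{lem:descent}, shows that $O(n^4(\Delta/\tau^2)(1-\theta')^{-n/2-1})$ calls suffice. Since $(1-\theta')^{-1}\to(1+1/K)/(1+1/M)$, the upper bound follows.

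For the lower bound, fix $\alpha>1$ with $\alpha^2<(1+1/K)/(1+1/M)$. Choose $\eta\in(0,1)$ so small that, with $\lambda=1-\eta$,
\[
\delta:=\frac{\lambda M}{\lambda+M}-\Big(\frac K{1+K}+\eta\Big)\alpha^2>0 .
\]
Define $\rho$ by $\Delta=\lambda M\rho^2/(2\lambda+2M)$. Let $b$ be the $C^1$ function given by
\[
b(t)=-\Delta+\tfrac\lambda2t^2\quad\hbox{for }0\le t\le\tfrac{M\rho}{\lambda+M},\qquad
b(t)=-\tfrac M2(\rho-t)_+^2\quad\hbox{for larger }t .
\]
Then $-M\le b''\le\lambda$ almost everywhere, and $0\le b'(t)/t\le\lambda$. Let $w$ be uniform on the sphere of radius $\alpha\rho$ about the origin. The function
\[
F(z)=\tfrac\eta2\norm z^2+b(\norm{z-w})
\]
belongs to the class, with $g=\frac12\norm\cdot^2$.

At $y=w/(1+K)$ we have $F(y)+\frac K2\norm y^2\le-\frac\delta2\rho^2$. Since $\tau/\rho\to0$, for large $n$ every $x$ with $\norm x\le\tau/\eta$ has $F(x)\ge0$ and violates \eqref{eq:stat} at this $y$. Every other $x$ with $\norm{x-w}>\rho$ has $\norm{\nabla F(x)}>\tau$. So all $(K,\tau)$-stationary points lie within $\rho$ of $w$.

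Outside that ball, $F$ equals $\frac\eta2\norm\cdot^2$. A deterministic method with $N$ calls can therefore succeed only if the ball contains one of the $N+1$ points that the method generates on this quadratic. By Lemma \ref{lem:caps}(iii), this has probability at most $(N+1)\alpha^{1-n}$. Hence $\liminf\cN_M(K,\tau)^{2/n}\ge\alpha^2$. Let $\alpha^2$ increase to $(1+1/K)/(1+1/M)$.
\end{proof}

\end{document}
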